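# On the Cost of Acquiring Nested Exceptions with Ripple Down Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ripple Down Rules repairs a knowledge base by splitting the rule that made an error. Cao, Martin and Compton proved that this process converges if the expert uses finitely many attributes, and left its speed open. We determine the worst-case speed when the target is a default rule followed by $k$ nested exceptions, each testing one of $n$ attributes. The expert knows this form and may write arbitrary conditions, but must infer the attributes from the cases presented. For fixed $k$, and more generally for $k=n^{o(1)}$, the optimal number of revisions is $n^{(1\pm o(1))\lceil k/2\rceil}$. Yet the target has only $k+1$ rules, and an unrestricted learner identifies it with at most $k\log n$ errors. The lower bound also holds for randomised experts. If a deterministic expert may rebuild the knowledge base $r$ times, where $2(r+1)\le k\le n^{1/100}$, the optimal peak size is $n^{\Theta(k/(r+1))}$.

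## 1 Introduction

Much expert knowledge takes the form of a general rule, an exception to it, an exception to the exception, and so on. Ripple Down Rules (RDR) acquires such knowledge from experts who can judge cases but cannot state the whole structure in advance [4]. After an error, the expert supplies a condition that separates the new case from the earlier cases handled by the same rule. The repair affects no other rule, and it is never withdrawn.

Locality makes maintenance easy, but it has a price. Once a rule has been divided, a later discovery may have to be entered separately in each part. Experiments with simulated experts have been used to evaluate the method [8], but they cannot show how much of this repetition is unavoidable.

Cao, Martin and Compton [3] formalised RDR as learning in the limit. They showed that a poor expert may revise forever, and that an expert confined to finitely many attributes converges. Their argument gives no bound better than exponential in the number of attributes, and they list speed of convergence as further work. One might hope that a good expert converges quickly whenever the target has a small RDR knowledge base. Outside RDR, rules with exceptions are indeed efficiently learnable [7, 9, 14].

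We show that no such improvement is possible, even for a single chain of exceptions with one attribute in each condition. For a chain of depth $k$ over $n$ attributes, $3n^{\lceil k/2\rceil}$ revisions suffice. Conversely, every expert who must infer the attributes from the presented cases can be driven to

$$\Lambda(n,k)=\Big(n\cdot 2^{-7\sqrt{\log n\,\cdot\,\log(32k\log n)}}\Big)^{\lceil k/2\rceil}$$

rules. (Logarithms are to base 2.) At fixed depth, every two further exceptions therefore cost a factor of about $n$.

Section 2 illustrates the problem. Section 3 sets up the framework, and Section 4 proves the bounds. Section 5 lists the questions that remain.

## 2 Chains of Exceptions

Suppose that claims are accepted, except late ones. Late claims are accepted if the claimant was in hospital, unless the hospital stay is undocumented. This is a chain of depth 3. Written with mutually exclusive conditions, it has four rules:

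- not late → accept
- late ∧ not hospital → reject
- late ∧ hospital ∧ not undocumented → accept
- late ∧ hospital ∧ undocumented → reject

Early cases may be explained equally well by many other attributes. An expert who generalises boldly then divides the domain along the wrong lines, and must repair each part later. An expert who generalises cautiously makes a long series of small repairs. The lower bound has to cover both policies and everything between them.

## 3 The Formal Framework

We first recall the scenario of [3]. We then introduce a combinatorial game from which lower bounds for that scenario follow.

### 3.1 Basic Concepts

Formulas are built from atoms $a_0,a_1,\dots$, also called attributes. A *data case* is a finite set of natural numbers, namely the indices of its true atoms. We write $\phi(d)\in\{0,1\}$ for the value of a formula $\phi$ on a case $d$. An enumeration of cases is *complete* if every case occurs in it.

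**Definition 1.** A *knowledge base* is a finite set of rules $(\alpha,c)$, with $\alpha$ a formula and $c\in\{0,1\}$, such that each case satisfies the condition $\alpha$ of exactly one rule. That rule classifies the case as $c$. The *size* of a knowledge base is the number of its rules with satisfiable conditions.

A user presents cases one at a time, and a target formula determines their correct classes. Unless stated otherwise, the initial knowledge base is $\{(\top,1)\}$. Errors are handled as in step 4 of [3, Section 3.2].

**Definition 2.** When a rule $(\alpha,c)$ misclassifies a case $d$, a *revision* replaces it by $(\alpha\wedge\delta,c)$ and $(\alpha\wedge\neg\delta,1-c)$. Here $\delta$ is any formula that is false on $d$ and true on all earlier cases satisfying $\alpha$. An *expert* chooses $\delta$ as a function of the cases presented so far, their correct classes, and possibly private random bits.

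A suitable $\delta$ always exists, since $d$ differs in some atom from each of these earlier cases. After each step, all cases presented so far are classified correctly. A revision leaves the size unchanged or increases it by one.

We place no limit on the expert's computing power or on the length of $\delta$. As in [3], the expert does not know the target. An expert who did could finish in one revision.

**Definition 3.** Let $p_1,\dots,p_k$ be distinct members of $\{1,\dots,n\}$. The *chain* on $a_{p_1},\dots,a_{p_k}$ is true on a case iff the longest initial segment of this list consisting of true atoms has even length. The set of these chains is denoted by $\mathrm{Ch}(n,k)$.

A chain has a knowledge base with $k+1$ rules, one for each possible length of the segment. Experts may depend on $n$ and $k$.

### 3.2 The Elimination Scenario

Our user will gradually narrow down a set of candidate targets and present only cases on which all remaining candidates agree.

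A *class* is a finite nonempty indexed family $C$ of functions from a finite nonempty set $X$ to $\{0,1\}$. A point of $X$ is *settled with value $c$* by a nonempty $W\subseteq C$ if all members of $W$ map it to $c$.

**Definition 4.** A *schedule* for $C$ is a random finite sequence of announcements, with finitely many possible outcomes. The first $t$ announcements determine whether the sequence has ended. They also determine a nonempty set $W_t$, where $C=W_0\supseteq W_1\supseteq\cdots$.

A *tracker on* $A\subseteq X$ chooses, as a function of the first $t$ announcements, a partition $P_t$ of $A$ into nonempty *cells*, such that:

- $P_{t+1}$ refines $P_t$;
- no cell of $P_t$ contains two points settled with opposite values by $W_t$.

**Definition 5.** The class $C$ is *$H$-hard* if it has a schedule under which, for every $A\subseteq X$, every tracker on $A$ ends with at least $H|A|/|X|$ cells in expectation.

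Every class is 1-hard. Hardness is preserved when the points are given an extra coordinate that the functions ignore: fix that coordinate at a value for which $A$ is densest, and restrict the tracker.

We say that $C$ *embeds* in $\mathrm{Ch}(n,k)$ if there are cases $d_x\subseteq\{1,\dots,n\}$ and chains $\phi_f\in\mathrm{Ch}(n,k)$ with $\phi_f(d_x)=f(x)$ for all $x\in X$ and $f\in C$. The next lemma links the two scenarios.

**Lemma 1.** *Suppose that an $H$-hard class embeds in $\mathrm{Ch}(n,k)$. Then there is a joint distribution on targets in $\mathrm{Ch}(n,k)$ and finite sequences of cases under which every expert, from any fixed initial knowledge base, reaches expected size at least $H$.*

*Proof.* Run the schedule, and take $\phi_f$ as the target, for some $f$ in its last set. For $t=0,1,\dots$, present in a fixed order the batch of all $d_x$ such that $x$ is settled by $W_t$.

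Fix the expert's random bits. Since $f\in W_t$, the cases in batches $0,\dots,t$ and their classes depend only on the first $t$ announcements. Hence so does the knowledge base after batch $t$. Put $x$ and $x'$ in the same cell of $P_t$ if $d_x$ and $d_{x'}$ fall under the same rule of this knowledge base. Revisions only refine the partition, and all cases of batch $t$ are classified correctly. So $(P_t)$ is a tracker on $X$, and its number of cells is at most the size of the knowledge base. Now average over the random bits. ∎

## 4 Speed of Convergence

We begin with the upper bound, which is an application of Valiant's elimination algorithm [15].

**Proposition 1.** *Let $n\ge2$, $1\le k\le n$ and $m=\lceil k/2\rceil$. Some expert makes at most $3n^m$ revisions on every target in $\mathrm{Ch}(n,k)$ and every sequence of cases.*

*Proof.* A chain is the disjunction of the terms

$$a_{p_2}\wedge a_{p_4}\wedge\dots\wedge a_{p_{2i-2}}\wedge\neg a_{p_{2i-1}}\qquad(1\le i\le m),$$

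together with $a_{p_2}\wedge a_{p_4}\wedge\dots\wedge a_{p_k}$ if $k$ is even. There are at most $(n+\dots+n^m)+n^m\le3n^m$ terms of these forms.

At each revision, let $\delta$ be the disjunction of those terms that no negative case has yet satisfied. The terms of the target always remain, so positive cases are never misclassified and $\delta$ is admissible. The condition of the only positive rule is equivalent to the latest $\delta$. Hence every revision after the first removes a term, and at least one term is never removed. ∎

### 4.1 Multiplying Hardness

The lower bound is obtained by iterating the following construction.

Let $C_1,\dots,C_L$ be classes on a common set $X'$, and let $D\ge\max(64,L+1)$ be a multiple of 4. Take disjoint sets $U_0,\dots,U_L$, with union $U$, such that

$$|U_0|=D,\qquad |U_\ell|=2^{\ell-1}D+1\quad(1\le\ell\le L).$$

Declare each $\ell\in\{1,\dots,L\}$ either *short* or *long*. This choice will matter only for the embedding.

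**Definition 6.** The *composite* of $C_1,\dots,C_L$ is a class on

$$X=\{0,1\}^U\times(U_1\times\dots\times U_L)\times X'.$$

Its members are the tuples $(\ell,u,j,f)$ with $1\le\ell\le L$, $u\in U_\ell$ and $f\in C_\ell$, where $j=u$ if $\ell$ is short and $j\in U_0$ if $\ell$ is long. The value of this member at $(y,z,x)$ is $f(x)$ if $z_\ell=u$, and $y_j$ otherwise.

We call $u$ the *key* of the member. A point carries $L$ guesses $z_1,\dots,z_L$ at the key, and the schedule will eliminate keys. Informally, a tracker that splits a cell only after $\ell-1$ of its guesses have been eliminated must do so on about $2^\ell D$ separate occasions. It cannot tell whether the $\ell$th guess is also about to be eliminated or is the true key. In the second event, $C_\ell$ has to be learned in every cell so created.

To count cells we use shattering. A set $S\subseteq\{0,1\}^U$ *shatters* $R\subseteq U$ if every pattern in $\{0,1\}^R$ is the restriction of a member of $S$. In particular, an empty $S$ shatters nothing. Pajor's lemma [13] states that every $S\subseteq\{0,1\}^V$ shatters at least $|S|$ subsets of $V$.

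Call a subset of $U$ *balanced* if it has one element in $U_0$ and $2^{\ell-1}$ elements in $U_\ell$ for each $\ell\ge1$. Let $V$ be a disjoint union of $v$ balanced sets, and let $(G_1,\dots,G_v)$ be a uniformly random ordered partition of $V$ into balanced sets. Write $G_{\le i}=G_1\cup\dots\cup G_i$, and define

$$\sigma_v(S)=\big|\{i\in\{0,\dots,v\}: S\text{ shatters }G_{\le i}\}\big|.$$

Counting along a random chain of sets goes back to Lubell [11]. Part (i) below combines it with a standard duality for shattered sets [2, 12].

**Lemma 2.** *For all $S,S'\subseteq\{0,1\}^U$:*

*(i) $\mathbb E\,\sigma_v(S\cup S')\le\mathbb E\,\sigma_v(S)+\mathbb E\,\sigma_v(S')$;*

*(ii) if $v=D$, then $\mathbb E\,\sigma_D(S)\ge D\mu/4$, where $\mu=|S|/2^{|U|}$.*

*Proof.* (i) We may assume that $S\cup S'$ is nonempty. Given an ordered partition, let $s=\sigma_v(S\cup S')-1$, and reverse the order of $G_1,\dots,G_s$. This preserves $G_{\le i}$ for all $i\ge s$, so it preserves $s$. It is therefore an involution on ordered partitions.

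Let $b=\sigma_v(S)$ in the original order. It suffices to show that $\sigma_v(S')\ge s+1-b$ in the reversed order. This is trivial if $b=s+1$. Otherwise $b\le s$, and some pattern on $G_{\le b}$ is missing from $S$. All its extensions to $G_{\le s}$ occur in $S\cup S'$, hence in $S'$. So $S'$ shatters $G_{b+1}\cup\dots\cup G_s$, the union of the first $s-b$ sets of the reversed order.

(ii) We may assume that $S$ is nonempty. Let $R$ be a uniformly random subset of $V$. The projection of $S$ on $V$ has density at least $\mu$, so by Pajor's lemma $S$ shatters $R$ with probability at least $\mu$.

Call $R$ *good* if it contains at least a quarter of every $V\cap U_i$. By Hoeffding's inequality, this fails with probability at most $(L+1)e^{-D/8}\le4/D$. From a good $R$, select uniformly $|V\cap U_i|/4$ elements of $R\cap U_i$ for each $i$. By symmetry, conditionally on $R$ being good, the selected set is distributed as $G_{\le D/4}$. Hence $S$ shatters $G_{\le D/4}$ with probability at least $\mu-4/D$. As $S$ also shatters the empty set,

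$$\mathbb E\,\sigma_D(S)\ge1+\frac D4\Big(\mu-\frac4D\Big)=\frac{D\mu}4.\qquad∎$$

The next proposition is the main step.

**Proposition 2.** *Let $0<M\le2^{L+1}$, and suppose that $C_\ell$ is $2^{-\ell}M$-hard for each $\ell$. Then the composite is $\dfrac{MD}{16(L+1)}$-hard.*

*Proof.* We first describe the schedule. Order each of $U_0,\dots,U_L$ uniformly at random, independently. To *eliminate from* $U_i$ is to announce its next element. Elements not yet announced are *live*, and $W_t$ consists of the members whose $u$ and $j$ are live. Let $z^*_\ell$ be the last element of $U_\ell$, and let $z^*=(z^*_1,\dots,z^*_L)$.

The schedule starts with rounds numbered $v=D,D-1,\dots,2$. Each round traverses in preorder a complete binary tree with levels $1,\dots,L$, where level $\ell$ has $2^{\ell-1}$ nodes. On entering a node of level $\ell$, it eliminates from $U_\ell$. After the traversal it eliminates once from $U_0$.

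When the rounds are over, the schedule announces an independent uniform $\ell\in\{1,\dots,L\}$ together with $z^*_\ell$, and keeps only the remaining members with this key. It then runs the schedule of $C_\ell$ on their component $f$, with fresh randomness. All the sets $W_t$ are nonempty.

Let $G_v$ be the set eliminated in round $v$. Let $G_1$ consist of the elements that are live after the rounds, other than the entries of $z^*$. All these sets are balanced. By "the start of round 1" we mean the end of the rounds. Given $z^*$ and the announcements before the start of round $v$, the sequence $(G_1,\dots,G_v)$ is distributed as in Lemma 2.

Fix a tracker on $A\subseteq X$. In Steps 1 and 2 we also fix $x\in X'$, and use the following notation.

- $\mu_x$ is the fraction of pairs $(y,z)$ with $(y,z,x)\in A$.
- For $B\subseteq A$, $B[z]=\{y:(y,z,x)\in B\}$.
- For $\ell\le L$, $Z_\ell(z)=\{(y,z',x)\in A:z'_\ell=z_\ell\}$. The set $Z_{L+1}(z)$ consists of all points of $A$ with last component $x$.
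- For $\ell\le L+1$, $F_\ell$ is the number of cells that meet $Z_\ell(z^*)$ at the end of the rounds.

Consider the cells and live elements at the start of round $v$, and a tuple $z$ with live entries. A cell $B$ is *open at $z$* if $B[z]$ shatters the set of live elements other than $z_1,\dots,z_L$. Let $O_v(z)$ be the number of such cells.

*Step 1: there are many cells, or cells are often open.* Let $\Phi_v$ be the sum of $\sigma_v(B[z^*])$ over the cells $B$ at the start of round $v$. Replacing $\sigma_v$ by $\sigma_{v-1}$ lowers this sum by exactly $O_v(z^*)$.

Now condition on $z^*$ and on the announcements before the start of round $v-1$. These determine how each $B$ was divided in round $v$. By Lemma 2(i), replacing each $B$ by its parts does not lower the expected sum. Thus

$$\mathbb E\,\Phi_v\le\mathbb E\,\Phi_{v-1}+\mathbb E\,O_v(z^*).$$

Since $z^*$ is uniform, the two parts of Lemma 2 give $\mathbb E\,\Phi_D\ge\mathbb E\,\sigma_D(A[z^*])\ge D\mu_x/4$. Also $\Phi_1\le2F_1$. Hence

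$$\frac{D\mu_x}4\le2\,\mathbb E F_1+\sum_{v=2}^D\mathbb E\,O_v(z^*).\tag{1}$$

*Step 2: open cells force splits.* For $Z\subseteq A$ and an interval $I=[t,t']$, let $\Delta(Z,I)$ be the increase, from $P_t$ to $P_{t'}$, in the number of cells meeting $Z$. A cell of $P_t$ with $h$ parts in $P_{t'}$ that meet $Z$ contributes $\max(0,h-1)$. So $\Delta$ is nonnegative, monotone in $Z$, and additive over consecutive intervals.

Fix a round $v$ and a leaf $\lambda$, with path $\nu_1,\dots,\nu_L=\lambda$ from the root. Let $z^\lambda_\ell$ be the element eliminated at $\nu_\ell$, and let $t_\ell$ be the number of announcements preceding that elimination. Put $t_{L+1}=t_L+1$. These times are not random, and $t_1$ is the start of the round.

Given the first $t_1$ announcements, both $z^\lambda$ and $z^*$ are uniform on the tuples with live entries. Therefore $\mathbb E\,O_v(z^*)=\mathbb E\,O_v(z^\lambda)$.

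A cell open at $z^\lambda$ contains points $(y^0,z^\lambda,x)$ and $(y^1,z^\lambda,x)$ such that $y^c$ equals $c$ on all elements live at time $t_1$, except possibly the entries of $z^\lambda$. By time $t_{L+1}$ all these entries have been eliminated. No remaining member then has its key among them, and each has a live $j$. The two points are thus settled with values 0 and 1, and must lie in different cells. By additivity and monotonicity,

$$O_v(z^\lambda)\le\Delta\Big(\bigcap_\ell Z_\ell(z^\lambda),[t_1,t_{L+1}]\Big)\le\sum_{\ell=1}^L\Delta\big(Z_{\ell+1}(z^\lambda),[t_\ell,t_{\ell+1}]\big).$$

In each term on the right, $z^\lambda$ can be replaced by $z^*$ without changing the expectation. For $\ell=L$, the set does not depend on the tuple. For $\ell<L$, the first $t_{\ell+1}$ announcements determine both partitions involved. Given these announcements, $z^\lambda_{\ell+1}$ and $z^*_{\ell+1}$ are each uniform on the live part of $U_{\ell+1}$.

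Let $I(\nu)$ be the interval from just before the elimination at $\nu$ to just after the last elimination in its subtree. Since $[t_\ell,t_{\ell+1}]\subseteq I(\nu_\ell)$,

$$\mathbb E\,O_v(z^*)\le\sum_{\ell=1}^L\mathbb E\,\Delta\big(Z_{\ell+1}(z^*),I(\nu_\ell)\big).$$

Average this over $\lambda$ and sum over $v$. Each node of level $\ell$ receives weight $2^{1-\ell}$. The intervals of the nodes of level $\ell$, over all rounds, have disjoint interiors, so their increments total at most $F_{\ell+1}$. It follows that

$$\sum_{v=2}^D\mathbb E\,O_v(z^*)\le\sum_{\ell=1}^L2^{1-\ell}\,\mathbb E F_{\ell+1}.$$

Let $\bar F_\ell$ be the average of $\mathbb E F_\ell$ over $x\in X'$. Combining the last inequality with (1), we obtain

$$\sum_{\ell=1}^{L+1}2^{-\ell}\bar F_\ell\ge\frac D{16}\cdot\frac{|A|}{|X|}.\tag{2}$$

*Step 3: every cell is divided again.* Condition on the announcements up to and including $(\ell,z^*_\ell)$. For a cell $B$ at the end of the rounds, let $A_B$ be the set of $x\in X'$ such that $B$ contains a point $(y,z,x)$ with $z_\ell=z^*_\ell$. Choose one such point for each $x\in A_B$.

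Every remaining member $(\ell,z^*_\ell,j,f)$ has value $f(x)$ at the point chosen for $x$. The later partitions, restricted to the chosen points, therefore form a tracker on $A_B$ for the schedule of $C_\ell$. So $B$ ends in at least $2^{-\ell}M|A_B|/|X'|$ parts in expectation. Moreover, $\sum_B|A_B|$ equals the sum of $F_\ell$ over all $x\in X'$.

Let $N$ be the expected final number of cells. As $\ell$ is uniform and independent of the orders,

$$LN\ge M\sum_{\ell=1}^L2^{-\ell}\bar F_\ell.$$

Also $N\ge\bar F_{L+1}\ge M2^{-(L+1)}\bar F_{L+1}$. Adding these two inequalities and applying (2) completes the proof. ∎

### 4.2 The Lower Bound

We now iterate the construction. The successive keys are packed into a string of $m$ blocks, and each block is handled by at most two exceptions.

**Proposition 3.** *Let $k,w,g$ be positive integers, $m=\lceil k/2\rceil$ and $T=mw$. Suppose that*

$$2^g\ge\max(64,T)\qquad\text{and}\qquad n\ge k\,2^{w+2g}(T+2)^{w/g+3}.$$

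*Then some $2^{T-g}(16T)^{-T/g}$-hard class embeds in $\mathrm{Ch}(n,k)$.*

*Proof.* Let $D=2^g$, and divide the positions $1,\dots,T$ into $m$ consecutive blocks of length $w$. We define classes $C^t$ on sets $X^t$ for $t=T,T-1,\dots,0$.

If $T-t\le g$, then $X^t$ is a single point and $C^t$ contains only the constant 0. Otherwise let $L=T-t-g$, so that $L+1\le T\le D$. Let $C^t$ be the composite of the classes $C_\ell=C^{t+g+\ell}$ for $1\le\ell\le L$, each regarded as a class on $X^{t+1}$ by ignoring extra coordinates. Declare $\ell$ short iff the positions $t+1,\dots,t+g+\ell$ lie in one block.

*Hardness.* Write $\rho=T-t$. We claim that $C^t$ is $2^{\rho-g}(16T)^{-\rho/g}$-hard. For $\rho\le g$ this number is at most 1. For $\rho>g$, put

$$M=2^{\rho-2g}(16T)^{-(\rho-g)/g}\le2^{L+1}.$$

By induction each $C_\ell$ is $2^{-\ell}M$-hard. Proposition 2 then gives hardness at least $MD/(16T)$, which is the claimed value. It remains to embed $C^0$.

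*Letters.* A point $x\in X^0$ consists of one pair $(y^t,z^t)$ for each $t<T-g$. A member $f\in C^0$ unfolds into a sequence of *stages* $(t_i,\ell_i,u_i,j_i)$, with $t_1=0$ and $t_{i+1}=t_i+g+\ell_i$. Its value at $x$ is $y^{t_i}_{j_i}$ for the first $i$ with $z^{t_i}_{\ell_i}\ne u_i$. If there is no such $i$, the value is 0.

Since $2^{\ell-1}D+1\le2^{g+\ell}$, we can fix an injective code of each key set $U_\ell$ by strings of $g+\ell$ bits. Write the code of $u_i$ in positions $t_i+1,\dots,t_{i+1}$, and fill unused positions with zeros. The *letter* of $f$ in block $b$ records:

- the $w$ bits written in that block;
- the endpoints $t_i,t_{i+1}$ of the stages that meet the block;
- the elements $j_i$ of the long stages that meet the block.

At most $w/g+2$ consecutive stages meet a block, and at most two of them are long. So each block has at most $2^w(T+2)^{w/g+3}D^2\le n/k$ possible letters.

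For a point $x$ and a letter $s$ of block $b$, define $x(b,s)\in\{0,1,*\}$ as follows. Find the first stage recorded in $s$ whose bits inside block $b$ differ from the corresponding bits of the code of $z^{t_i}_{\ell_i}$, and set $x(b,s)=y^{t_i}_{j_i}$. The letter determines $j_i$: it is recorded if the stage is long, and it equals the key, written entirely inside the block, if the stage is short. If there is no such stage, set $x(b,s)=*$ when $b<m$, and $x(b,s)=0$ when $b=m$.

Let $s_1,\dots,s_m$ be the letters of $f$. The first position at which the codes differ belongs to the first stage whose key differs from the guess. Hence $f(x)$ is the first entry other than $*$ in $x(1,s_1),\dots,x(m,s_m)$.

*Atoms.* Take a separate atom $a_{i,s}$ for every $i\le k$ and every letter $s$ of block $\lceil i/2\rceil$. At most $n$ atoms are needed. In the case $d_x$, let $a_{2b-1,s}$ be true iff $x(b,s)\ne1$. When $2b\le k$, let $a_{2b,s}$ be true iff $x(b,s)\ne0$. Let $\phi_f$ be the chain whose $i$th atom is $a_{i,s_{\lceil i/2\rceil}}$.

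Suppose that the first entry other than $*$ occurs in block $b$. The initial segment of true atoms has length $2b-2$ if that entry is 1, and $2b-1$ if it is 0. So $\phi_f(d_x)=f(x)$. ∎

Choosing the parameters gives the main result.

**Theorem 1.** *Let $n\ge2$ and $1\le k\le n$.*

*(a) Some expert converges to a correct knowledge base after at most $3n^{\lceil k/2\rceil}$ revisions, for every target in $\mathrm{Ch}(n,k)$ and every complete enumeration.*

*(b) There is a joint distribution on targets in $\mathrm{Ch}(n,k)$ and finite sequences of subsets of $\{1,\dots,n\}$ under which every expert, from any fixed initial knowledge base, reaches expected size at least $\Lambda(n,k)$.*

*In particular, for $k=n^{o(1)}$ the optimal worst-case number of revisions is $n^{(1\pm o(1))\lceil k/2\rceil}$.*

*Proof.* Part (a) follows from Proposition 1, because a knowledge base that is never revised again on a complete enumeration is correct.

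For (b), put $m=\lceil k/2\rceil$, $\gamma=\log(32k\log n)\ge5$ and $\beta=\sqrt{\gamma\log n}$. Then $\log\Lambda(n,k)=m(\log n-7\beta)$. If $\log n\le7\beta$, there is nothing to prove. Otherwise $\beta>7\gamma$. Take

$$g=\lceil\beta\rceil,\qquad w=\lfloor\log n-4\beta\rfloor,\qquad T=mw.$$

Each of $k$, $T+2$ and $16T$ is at most $2^\gamma$. Moreover $2^g\ge\max(64,T)$ and $\gamma w/g\le\beta$. The logarithm of the number of atoms required by Proposition 3 is therefore at most

$$\gamma+(\log n-4\beta)+(2\beta+2)+(\beta+3\gamma)\le\log n.$$

The logarithm of the hardness it provides is at least

$$m(\log n-4\beta-1)-(\beta+1)-m\beta\ge m(\log n-7\beta).$$

Lemma 1 gives (b).

For the last assertion, extend the finite sequences to complete enumerations. The number of revisions is at least the size minus one, and $\beta=o(\log n)$ when $k=n^{o(1)}$. ∎

For large $n$ and $k\le n^{1/100}$ we have $\Lambda(n,k)\ge n^{k/8}$. Thus no bound polynomial in the number of attributes and the size of the target is possible, and the cost can be $2^{n^{\Omega(1)}}$.

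Lemma 1 uses only that past cases stay correct and that rules are never merged. The lower bound on size therefore still holds if the expert may split any number of rules at any time, and change their conclusions.

### 4.3 Rebuilding the Knowledge Base

A natural remedy is to discard the knowledge base occasionally and induce a new one from the stored cases, for instance as in [5]. Define a *rebuild* as the replacement of the knowledge base by any other that classifies all past cases correctly. The next theorem measures how much this helps. Part (a) uses a biased vote, a device familiar from trade-offs between false positives and false negatives [6].

**Theorem 2.** *Let $r\ge0$, $q=r+1$ and $2q\le k\le n/2$.*

*(a) Some deterministic expert with at most $r$ rebuilds converges to a correct knowledge base, for every target in $\mathrm{Ch}(n,k)$ and every complete enumeration, without ever exceeding size $n^{k/q}+2$.*

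*(b) Every deterministic expert with at most $r$ rebuilds reaches size at least $\Lambda\big(\lfloor n/(2q)\rfloor,\,2\lfloor k/(2q)\rfloor\big)$ on some target in $\mathrm{Ch}(n,k)$ and some sequence of cases.*

*In particular, for large $n$ and $2q\le k\le n^{1/100}$, the optimal peak size is $n^{\Theta(k/(r+1))}$.*

*Proof.* (a) Let $\theta=n^{k/q}$, and let $W$ be the set of chains consistent with the cases so far. The expert works in epochs $i=1,\dots,q$, with $|W|\le\theta^{q-i+1}$ at the start of epoch $i$. In that epoch put $s=\theta^{q-i}$, and let $\delta_W$ be true on the cases that at least $\min(s,|W|)$ members of $W$ classify as 1. This formula agrees with all past cases.

If a negative case is misclassified, the expert revises the only positive rule with the current $\delta_W$. Except at the very first revision, that case satisfied the previous formula $\delta_{W'}$. It refutes at least $\min(s,|W'|)$ members of $W'$, and this minimum is $s$ because the target survives. So an epoch has at most $\theta$ such revisions, and the size stays at most $\theta+2$.

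If a positive case is misclassified, it falsifies some $\delta_{W'}$ used in the epoch, so fewer than $s$ chains remain. This is impossible when $i=q$. The expert starts the next epoch and rebuilds the knowledge base as $\{(\delta_W,1),(\neg\delta_W,0)\}$, using the new $s$. There are finitely many changes in all, so the final knowledge base is correct.

(b) Let $h=2\lfloor k/(2q)\rfloor$. Take $q$ disjoint groups of $\lfloor n/(2q)\rfloor$ atoms. The target will be the concatenation of one chain of depth $h$ from each group, followed by $k-qh$ further atoms that are false in all presented cases.

In phase $i$, present cases in which all atoms of earlier groups are true and all atoms of later groups are false. As $h$ is even, such cases are classified by the $i$th chain alone.

Consider an expert for group $i$ who starts from the current knowledge base, imitates the given expert until that expert rebuilds, and makes arbitrary admissible revisions afterwards. By Theorem 1(b), some chain and sequence drive this imitator to the stated size. Use them in phase $i$. The given expert then either reaches that size or rebuilds during the phase, and it cannot rebuild in all $q$ phases.

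For large $n$ and $k\le n^{1/100}$, the bound in (b) is at least $n^{h/8}\ge n^{k/(16q)}$. This gives the last assertion. ∎

The closest earlier results on these targets concern learners that may replace their hypotheses freely. Chains are decision lists [14]. The halving algorithm [10] learns them with at most $k\log n$ errors, and a polynomial-time algorithm makes $O(kn)$ errors [1]. Helmbold, Sloan and Warmuth [7] and Kivinen, Mannila and Ukkonen [9] give efficient algorithms for more general hierarchies of exceptions. By Theorem 1, no way of turning such algorithms into RDR experts can keep the number of errors polynomial in $n$ and $k$. We know of no earlier superpolynomial lower bound for acquiring decision lists by RDR with unrestricted conditions.

The theorem also bears on the link with feature selection suggested in [3]. For chains of fixed depth, the number of candidate attributes enters the error bound of an unrestricted learner logarithmically. It enters the bound for RDR with exponent $\lceil k/2\rceil$. In the worst case, the expert's prior knowledge of which attributes matter cannot be replaced by inference from the cases.

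## 5 Conclusion and Further Work

The convergence theorem of [3] cannot be strengthened to convergence in polynomially many revisions, even for a single chain of exceptions. For every fixed depth $k$, the exact exponent is $\lceil k/2\rceil$, and cautious elimination attains it.

Our bounds concern a worst-case presentation of cases to an expert who learns about the target only from those cases. They do not predict the behaviour of deployed systems. Three quantitative questions remain:

- Is the cost for chains of fixed depth $\Theta(n^{\lceil k/2\rceil})$, with no subpolynomial loss?
- What is the exponent for arbitrary functions of $k$ attributes? Theorem 1 and elimination of terms place it between $\lceil k/2\rceil$ and $k$.
- What is the exact exponent when $r\ge1$ rebuilds are allowed?

## References

1. A. Blum. On-line algorithms in machine learning. In *Online Algorithms: The State of the Art*, LNCS 1442, pages 306–325. Springer, 1998.
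2. B. Bollobás and A. J. Radcliffe. Defect Sauer results. *Journal of Combinatorial Theory, Series A*, 72:189–208, 1995.
3. T. M. Cao, E. Martin, and P. Compton. On the convergence of incremental knowledge base construction. In *Discovery Science 2004*, LNAI 3245, pages 207–218. Springer, 2004.
4. P. Compton and R. Jansen. A philosophical basis for knowledge acquisition. *Knowledge Acquisition*, 2:241–257, 1990.
5. B. R. Gaines and P. Compton. Induction of ripple-down rules applied to modeling large databases. *Journal of Intelligent Information Systems*, 5:211–228, 1995.
6. D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 161:85–139, 2000.
7. D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.
8. B. H. Kang, P. Preston, and P. Compton. Simulated expert evaluation of multiple classification ripple down rules. In *11th Banff Knowledge Acquisition Workshop*, 1998.
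9. J. Kivinen, H. Mannila, and E. Ukkonen. Learning hierarchical rule sets. In *Proceedings of COLT*, 1992.
10. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
11. D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.
12. S. Moran. Shattering-extremal systems. arXiv:1211.2980, 2012.
13. A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
14. R. L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.
15. L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.
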